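# Exact Variational Scores for Neural ADMGs of Unlimited Capacity: A Complete Graphical Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural methods for learning acyclic directed mixed graphs (ADMGs) handle latent confounders by maximizing an evidence lower bound (ELBO). Their guarantees assume that the encoder can represent the true posterior. We determine which encoder dependencies are actually needed. We work in the population limit, with continuous data of finite variance, additive confounding, additive Gaussian noise whose variance may be arbitrarily small, and unrestricted confounding functions and encoder factors.

We prove that the optimized ELBO equals the optimized log-likelihood, for every data distribution and every choice of directed mechanisms, if and only if each district contains a latent whose descendants in the inference network form a connected dominating set. Thus a chain through each district always suffices, in any order. A mean-field encoder suffices exactly when each district has a bidirected edge touching all its other bidirected edges. The same criterion governs importance-weighted bounds with any fixed number of samples. Sufficiency is proved by embedding a cryptographic protocol in the low-order digits of the observations, using very large networks. Combining both directions, we construct six variables that do not affect one another, yet for which every near-maximizer of the mean-field ELBO over bow-free ADMGs reports a causal effect.

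## 1 Introduction

Likelihood-based causal discovery compares graphs by how well their best models fit the data. When nonlinear latent confounders are present, this likelihood is intractable. Neural ADMG Learning (N-ADMG; Ashman et al., 2023) attaches a latent variable to each bidirected edge and maximizes an ELBO instead. Every graph and treatment effect that it reports depends on this substitution.

Ashman et al. justify the substitution by assuming that the variational family contains the true posterior, and they list the quality of the approximation as future work. The assumption is demanding, because confounders with a common child are usually dependent given the data. It may also be unnecessary. The decoder is learned, so it might find another representation of the same causal model with a simpler posterior. Examining the posterior of the true model therefore cannot tell us whether an encoder is adequate.

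In this work, we settle the question for dependence structures, in the population limit and at unlimited capacity (Assumptions 1 and 2). Our contributions are:

1. **A necessary and sufficient condition for exact variational scores (Section 4).** For every ADMG and every directed acyclic inference network on its districts, a graphical test decides whether the ELBO and the likelihood always give the causal mechanisms the same optimized score. Bows and confounders with more than two children are allowed.

2. **The smallest adequate inference networks (Section 5).** One encoder parent per latent is always enough. On the complete bidirected graph with $D\ge3$ variables, the minimum number of encoder edges is $D-3$. Representing the posterior of every decoder requires at least $D(D-1)(D-2)/2$.

3. **Errors that no decoder can repair (Sections 5 and 6).** For connected, purely bidirected graphs of diameter at least four, the mean-field gap is positive on an open dense set of true models. Examples with five and six variables show that such gaps can change the causal conclusions.

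## 2 Related Work

**Causal learning with latent variable models.** Bhattacharya et al. (2021) developed differentiable ADMG learning for linear models. Maeda and Shimizu (2021) and Pham et al. (2026) study identifiability in additive nonlinear models. Consistency arguments for variational methods typically assume a tight bound (Khemakhem et al., 2020; Ashman et al., 2023). Rissanen and Marttinen (2021) exhibit failures of variational effect estimation with proxies. We study the step from likelihood to ELBO, which is separate from identifiability.

**Structure and tightness of inference networks.** Webb et al. (2018) construct inference networks that assert no independence absent from the generative graph. Our question differs because the decoder may adapt to the encoder. Dai and Wipf (2019) show that Gaussian autoencoders with dense decoders, full encoder covariance and enough latents can close the gap as the noise vanishes. Shekhovtsov et al. (2022) characterize exactly tight exponential-family autoencoders, and note that nearly deterministic models escape their characterization. Reizinger et al. (2022) relate the small-noise gap of diagonal Gaussian encoders to the decoder Jacobian. These results do not decide which encoder graphs suffice when the decoder is arbitrary but must respect a causal graph.

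**Sources of our techniques.** Lemma 5 applies the two-party protocol of Feige, Kilian and Naor (1994) recursively, following the composition of perfect randomized encodings in Applebaum et al. (2006). We claim no cryptographic novelty for it. Storing posterior randomness in spare digits is related to bits-back coding (Hinton and van Camp, 1993). Our lower bounds borrow the use of shared bits to pin down a source from Fritz (2012), and a covariance decomposition from Kela et al. (2020).

## 3 Background

### 3.1 Magnified Structural Causal Models

A graph $G$ consists of a DAG on $\{1,\dots,D\}$ and a set $E$ of latents. We identify each latent with its set of children. Each $e\in E$ has at least two elements, and no member of $E$ contains another (Evans, 2016). For an ADMG, $E$ is the set of bidirected edges. Writing $\partial i=\{e\in E:i\in e\}$, the model is

$$x_i=f_i(x_{\mathrm{pa}(i)})+g_i(u_{\partial i})+\sigma_i\epsilon_i, \tag{1}$$

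where all $u_e$ and $\epsilon_i$ are independent scalar standard Gaussians. We write $\theta=(f,g,\sigma)$.

The *overlap graph* $\Gamma$ has vertex set $E$ and joins two latents when they share a child. We call its connected components *districts*. A subset $W$ of a district is a *connected dominating set* if it is connected in $\Gamma$ and every other latent of the district has a neighbour in $W$.

### 3.2 Inference Networks and the ELBO

The posterior factorizes across districts. An *inference network* is a DAG $H$ on $E$ whose edges stay within districts. Its edges need not be edges of $\Gamma$. It specifies encoders

$$q(u\mid x)=\prod_{e\in E}q_e(u_e\mid u_{\mathrm{pa}_H(e)},x).$$

The empty network gives the *mean-field* family, which includes diagonal Gaussian encoders. For a data distribution $P$, define

$$\mathcal L(\theta)=\mathbb E_P\log p_\theta(x),\qquad \mathcal B(\theta,q)=\mathbb E_P\mathbb E_q\log\frac{p_\theta(x,u)}{q(u\mid x)}\le\mathcal L(\theta).$$

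We write $\mathrm{de}_H(e)$ for the descendants of $e$, including $e$. Differential entropy is denoted by $h$, total variation distance by $\mathrm{TV}$, and the standard Gaussian density by $\varphi$.

## 4 Characterizing Exact Inference Networks

To isolate the effect of the encoder's dependence structure, we remove capacity limits.

**Assumption 1 (Unlimited capacity).** The $f_i$ range over Borel functions of at most linear growth, the $g_i$ over all Borel functions, and the $\sigma_i$ over $(0,\infty)$. The $q_e$ range over all Borel conditional densities.

**Assumption 2 (Continuous data).** $P$ has a density $p$ and a finite second moment. It need not belong to the model.

The causal mechanisms $f$ are the parameters of interest, so we ask that both objectives score them identically.

**Definition 1 (Exactness).** $H$ is *exact* for $G$ if, for every $P$ and every $f$,

$$\sup_{g,\sigma,q}\mathcal B(\theta,q)=\sup_{g,\sigma}\mathcal L(\theta).$$

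Exactness implies that the two objectives give $G$ the same score. If $G$ has no directed edges, it says precisely that they do so for every $P$.

**Definition 2 (Hub).** A latent $e$ is a *hub* if $\mathrm{de}_H(e)$ is a connected dominating set of its district.

Under Assumptions 1 and 2, three lemmas lead to the characterization. The first rewrites any model so that its posterior fits $H$, while almost preserving its causal content.

**Lemma 1 (Rewriting).** Suppose that every district has a hub. For every $P$, $\theta=(f,g,\sigma)$ and $\eta>0$, there are $\theta'=(f,g',\sigma')$ and an encoder along $H$ such that

$$\mathcal B(\theta',q)\ge\mathcal L(\theta)-\eta.$$

Moreover, the laws of $x$ under $\theta$ and $\theta'$ are within $\eta$ in total variation, both observationally and under every intervention fixing observed variables.

In the construction, the leading digits of $x$ follow the original model. The next digits look uniformly random, but jointly reveal the latent state up to one shared unknown. The encoder samples this unknown at the hub and passes it along $H$.

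For the converse, let $C_e$ be the component containing $e$ in the subgraph of $\Gamma$ induced by $\mathrm{de}_H(e)$. Let $V_e$ be the set of children of latents in $C_e$, and let $N_e$ be the set of latents meeting $V_e$. Within a district, any superset of a connected dominating set is connected dominating. Hence $e$ is a hub exactly when $N_e$ is its whole district.

**Lemma 2 (Locality).** Let $f=0$. Suppose that the joint laws $Q_n=p(x)q_n(u\mid x)$ and $M_n=p_{\theta_n}(x,u)$ satisfy $\mathrm{TV}(Q_n,M_n)\to0$. Then there are functions $\psi_{n,e}$ and constants $c_n$ such that, under $M_n$,

$$\log p(x)=c_n-\tfrac12|\epsilon|^2+\sum_{e\in E}\psi_{n,e}(u_{N_e},\epsilon_{V_e})+o_{\mathbb P}(1). \tag{2}$$

Without a hub, no term in (2) sees the whole district. Some distributions force the log-density to depend jointly on all of it, whichever decoder represents them.

**Lemma 3 (Obstruction).** Suppose that some district has no hub. For every $f$, there is a model $\theta=(f,g,\sigma)$ with bounded smooth $g$ such that, for $P=p_\theta$,

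$$\sup_{g',\sigma',q}\mathcal B((f,g',\sigma'),q)<\mathcal L(\theta).$$

These lemmas are proved in Appendices B and C. They give our main result.

**Theorem 1 (Exact inference networks).** Under Assumptions 1 and 2, $H$ is exact for $G$ if and only if every district has a hub. For every fixed $k\ge1$, the same holds with $\mathcal B$ replaced by the $k$-sample importance-weighted bound of Burda et al. (2016).

The obstruction applies to every subfamily of decoders and encoders. The positive direction can be realized with ReLU networks (Appendix B.3), but it uses small noise and non-Gaussian encoder factors.

## 5 Consequences for Neural ADMG Learning

Assumptions 1 and 2 remain in force in Sections 5 and 6.

### 5.1 Choice of Inference Network

**Corollary 1 (Encoder design).**

1. Mean-field inference is exact if and only if each district has a latent sharing a child with every other latent of that district.
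2. A directed chain through each district is exact, in any order.
3. The minimum number of edges in an exact inference network is $\sum_S(\gamma_S-1)$, where $\gamma_S$ is the size of a smallest connected dominating set of district $S$.
4. If each candidate graph is given an exact inference network, the optimized ELBO and likelihood rank the graphs identically, under any common graph penalty.

*Proof.* Parts 1, 2 and 4 follow directly from Theorem 1. A hub has at least $\gamma_S$ descendants, which requires $\gamma_S-1$ edges. A chain through a smallest connected dominating set attains this number. ∎

Mean-field inference is therefore exact for bidirected stars, triangles and paths with three edges. It is not exact for a path with four edges, a four-cycle, or a complete graph on at least four variables.

For the complete bidirected graph, a connected dominating set must cover $D-1$ variables, so $\gamma_S=D-2$. In contrast, a network representing every posterior must join every pair of overlapping latents, because their common child can make them conditionally dependent. This gives the counts in Section 1.

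### 5.2 Mean-Field Gaps Are Typical on Long Districts

**Proposition 1 (Generic gap).** Let $G$ be a connected, purely bidirected ADMG with two variables at distance at least four, and let $H$ be empty. Among its model distributions with finite second moment, $\sup\mathcal B<\sup\mathcal L$ holds on a set that is open and dense in total variation.

## 6 Examples

Both examples are bow-free and have no directed edges, so all true causal effects are zero. In each, the true graph maximizes the exact likelihood. Propositions 1–3 are proved in Appendix D.

### 6.1 Two Triangles Sharing a Variable

**Proposition 2 (A DAG outscores the truth).** Consider the bidirected edges $12,13,23,34,35,45$. There is a model on this graph, with bounded smooth $g$, for which a DAG model without latents has a strictly higher score than the supremum of the mean-field ELBO on the true graph.

The competing DAG needs no encoder. The conclusion therefore also holds when N-ADMG is restricted to diagonal Gaussian encoders.

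### 6.2 A Tree on Six Variables

**Proposition 3 (Every near-maximizer reports causation).** Consider the bidirected edges $12,23,14,25,36$. There are a model $P$ on this graph, with bounded smooth $g$, and a constant $c>0$ with the following property. Maximize the mean-field ELBO over all bow-free ADMGs on six variables, their parameters and their encoders. Every solution within $c$ of the supremum satisfies

$$\inf_{b\in\mathbb R^6}\mathbb E_P\min\{1,|f(x)-b|\}\ge c.$$

Fixing the parents of $x_i$ shifts it by $f_i$. Every such solution thus predicts direct effects that are bounded away from zero.

## 7 Conclusion and Future Work

We characterized the inference networks that preserve population likelihood scores in additive neural ADMGs of unlimited capacity. An exact network transfers whatever the likelihood identifies, but does not itself make a graph identifiable. Our construction is very large and drives the noise towards zero, so it gives no training or finite-sample guarantee. Natural next questions concern bounded capacity, a noise floor, and mechanisms in which observed and latent parents interact.

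## Reproducibility Statement

The results are theoretical and use no numerical computation. All remaining proofs are in the appendix.

## References

- B. Applebaum, Y. Ishai, E. Kushilevitz. Cryptography in NC⁰. *SIAM Journal on Computing*, 2006.
- M. Ashman, C. Ma, A. Hilmkil, J. Jennings, C. Zhang. Causal reasoning in the presence of latent confounders via neural ADMG learning. *ICLR*, 2023.
- R. Bhattacharya, T. Nagarajan, D. Malinsky, I. Shpitser. Differentiable causal discovery under unmeasured confounding. *AISTATS*, 2021.
- Y. Burda, R. Grosse, R. Salakhutdinov. Importance weighted autoencoders. *ICLR*, 2016.
- B. Dai, D. Wipf. Diagnosing and enhancing VAE models. *ICLR*, 2019.
- R. Evans. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics*, 2016.
- U. Feige, J. Kilian, M. Naor. A minimal model for secure computation. *STOC*, 1994.
- T. Fritz. Beyond Bell's theorem: correlation scenarios. *New Journal of Physics*, 2012.
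- G. Hinton, D. van Camp. Keeping neural networks simple by minimizing the description length of the weights. *COLT*, 1993.
- A. Kela, K. von Prillwitz, J. Åberg, R. Chaves, D. Gross. Semidefinite tests for latent causal structures. *IEEE Transactions on Information Theory*, 2020.
- I. Khemakhem, D. Kingma, R. Monti, A. Hyvärinen. Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*, 2020.
- T. N. Maeda, S. Shimizu. Causal additive models with unobserved variables. *UAI*, 2021.
- T. Pham, T. N. Maeda, S. Shimizu. Causal additive models with unobserved causal paths and backdoor paths. *AISTATS*, 2026.
- P. Reizinger et al. Embrace the gap: VAEs perform independent mechanism analysis. *NeurIPS*, 2022.
- S. Rissanen, P. Marttinen. A critical look at the consistency of causal estimation with deep latent variable models. *NeurIPS*, 2021.
- A. Shekhovtsov, D. Schlesinger, B. Flach. VAE approximation error: ELBO and exponential families. *ICLR*, 2022.
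- S. Webb et al. Faithful inversion of generative models for effective amortized inference. *NeurIPS*, 2018.

# Appendix

## A Preliminaries

**Removing the directed mechanisms.** The map $T_f(x)=x-f(x)$ is a composition of shears. It is a Borel bijection preserving Lebesgue measure, and both it and its inverse have at most linear growth. Since

$$p_{(f,g,\sigma)}(x,u)=p_{(0,g,\sigma)}(T_fx,u),$$

replacing $P$ by its image $T_fP$ reduces Lemmas 1 and 3 to $f=0$. Every model also satisfies

$$|\log p_\theta(x)|\le C_\theta(1+|x|^2), \tag{3}$$

because the Gaussian kernel is bounded and $g$ is bounded on a set of positive probability.

**Storing variables in a latent.** Finitely many real random variables, together with a spare independent uniform variable, form an atomless standard probability space. Up to null sets, this space is isomorphic to $(\mathbb R,\varphi)$. We may therefore *store* these variables in one $u_e$. The isomorphism preserves the ELBO and the factorization along $H$. Private randomness of a variable $i$ can be stored in any $e\in\partial i$.

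**Distance from tightness.** Define

$$d(P)=\inf_{g,\sigma,q}\mathrm{TV}\big(p(x)q(u\mid x),\ p_{(0,g,\sigma)}(x,u)\big).$$

Using the same encoder for two data laws shows that $|d(P)-d(P')|\le\mathrm{TV}(P,P')$. If $h(P)$ is finite, Pinsker's inequality gives

$$\mathcal B(\theta,q)=-h(P)-\mathrm{KL}\big(pq\,\|\,p_\theta(x,u)\big)\le-h(P)-2d(T_fP)^2. \tag{4}$$

Call a law *realizable* if it has a density and is generated by $x_i=g_i(u_{\partial i})$ when $\partial i\ne\emptyset$, and by $x_i=\epsilon_i$ otherwise.

**Lemma 4 (Smoothing).** Every realizable $P_*$ is a total variation limit of models $P_n$ with $f=0$ and bounded smooth $g$. If $P_*$ has finite entropy and a finite fourth moment, we can also arrange that

$$\limsup_n\mathrm{KL}(P_n\|p_{\theta'})\le\mathrm{KL}(P_*\|p_{\theta'})$$

for every model $\theta'$ on any graph.

*Proof.* Add Gaussian noise of standard deviation $\sigma$ to the confounded coordinates. The resulting law $P_\sigma$ tends to $P_*$ in total variation as $\sigma\to0$. At fixed $\sigma$, approximate each $g_i$ in probability by bounded smooth functions. The densities converge pointwise, hence in total variation. A diagonal sequence proves the first claim.

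For the second, approximate in $L^4$. At fixed $\sigma$, Jensen's inequality makes (3) uniform along the approximation. Since the fourth moments are bounded, the entropies converge to $h(P_\sigma)\ge h(P_*)$. We can thus choose $P_n$ with bounded fourth moments and $\liminf h(P_n)\ge h(P_*)$. Finally, (3) gives $\mathbb E_{P_n}\log p_{\theta'}\to\mathbb E_{P_*}\log p_{\theta'}$. ∎

## B Proof of Lemma 1

### B.1 A Bijective Protocol on a Tree

**Lemma 5.** Let each vertex $i$ of a finite tree hold an input $y_i$ in a finite nonempty set $Y_i$. Let $F:\prod_iY_i\to\Omega$, where $\Omega$ is a finite abelian group. There exist:

- a finite key set for each tree edge;
- messages $w_i$ in finite sets $\mathcal M_i$, each depending only on $y_i$ and the keys on edges at $i$;
- a map $\mathrm{Dec}:\prod_i\mathcal M_i\to\Omega$,

such that, for every $y$, the map from key tuples to message tuples is a bijection onto $\mathrm{Dec}^{-1}(F(y))$.

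*Proof.* We use induction on the number of vertices. A single vertex sends $F(y)$.

Otherwise, choose a leaf $\ell$, and identify $J=\prod_{i\ne\ell}Y_i$ with a cyclic group. The key on the edge at $\ell$ is $(s,\kappa)\in J\times\Omega^J$. The leaf sends the table

$$T(j)=F(j-s,y_\ell)+\kappa_j,\qquad j\in J.$$

Append $(s,\kappa)$ to the input of the leaf's neighbour. Apply the induction hypothesis to the remaining tree and the function

$$F'=(j^*,\kappa_{j^*})\in J\times\Omega,\qquad j^*=y_{-\ell}+s.$$

This gives messages $w'$ and a map $\mathrm{Dec}'$. Set $\mathrm{Dec}(T,w')=T(j)-\beta$, where $(j,\beta)=\mathrm{Dec}'(w')$.

Fix $y$. The map $(s,\kappa)\mapsto(T,j^*)$ is a bijection onto $\Omega^J\times J$, and $\kappa_{j^*}=T(j^*)-F(y)$. Hence $(s,\kappa)\mapsto(T,F')$ is a bijection onto

$$\{(T,(j,\beta)):T(j)-\beta=F(y)\}.$$

For each $(s,\kappa)$, the remaining keys map bijectively onto $(\mathrm{Dec}')^{-1}(F')$. Together these give the required bijection. ∎

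### B.2 The Construction

Take $f=0$. The model is then a product over districts and unconfounded variables. We leave the latter unchanged, and let each district's encoder read only that district's observations. Both objectives become sums, so it suffices to treat one district covering all $D$ variables.

Write $\rho=p_\theta$. Let $o$ be a hub and put $W=\mathrm{de}_H(o)$.

**Step 1: a finite model.** Divide $\mathbb R$ into $K$ intervals of Gaussian mass $1/K$, and let $a(x)\in[K]^D$ list the intervals containing the coordinates of $x$. For a law $\pi$ on $[K]^D$, define the density

$$\rho_\pi(x)=K^D\pi(a(x))\varphi(x).$$

Let $\pi_0$ be the law of $a(x)$ under $\rho$. Then $\rho_{\pi_0}/\varphi$ is the Gaussian average of the continuous function $\rho/\varphi$ over each cell. As $K\to\infty$, we get $\rho_{\pi_0}\to\rho$ pointwise, and therefore in total variation.

Obtain $\pi_1$ by independently replacing each index, with probability $\delta$, by a uniform index. Then

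$$\rho_{\pi_1}\ge\delta^D\varphi,\qquad \rho_{\pi_1}\ge(1-\delta)^D\rho_{\pi_0},\qquad \mathrm{TV}(\rho_{\pi_1},\rho_{\pi_0})\le D\delta.$$

The first bound permits Fatou's lemma, and the second then gives

$$\liminf_K\mathbb E_P\log\rho_{\pi_1}\ge\mathcal L(\theta)+D\log(1-\delta).$$

Fix $\delta$ small and then $K$ large.

Store all private randomness in the latents, and represent each latent by a uniform variable on $[0,1]$. Index $i$ is now a Borel function of the variables in $\partial i$. By martingale convergence, it agrees with arbitrarily high probability with a function of finitely many of their binary digits. We thus obtain independent uniform finite variables $z_e$ and indices $a_i=\alpha_i(z_{\partial i})$ whose law $\pi$ is arbitrarily close to $\pi_1$. All entries of $\pi_1$ are positive, so we may arrange that

$$\pi>0,\qquad \mathbb E_P\log\rho_\pi\ge\mathcal L(\theta)-\eta/2,\qquad \mathrm{TV}(\rho_\pi,\rho)\le\eta/2. \tag{5}$$

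**Step 2: a uniform description of the hidden state.** Let $n_a=|\alpha^{-1}(a)|$, and let $R$ be a common multiple of all the $n_a$. Number the elements of each fibre $\alpha^{-1}(a)$ by $r(z)\in\{0,\dots,n_a-1\}$. Give each $e\in W$ an independent uniform $t_e\in\mathbb Z_R$. With $a=\alpha(z)$, define

$$F(z,t)=\Big(r(z)\tfrac{R}{n_a}+\big(t_o\bmod\tfrac{R}{n_a}\big),\ (t_e-t_o)_{e\in W\setminus\{o\}}\Big)\in\mathbb Z_R^{W}.$$

Given $a$, the number $r(z)$ is uniform, so the first coordinate is uniform. The other coordinates are jointly uniform and independent of $(z,t_o)$. Consequently:

- $F$ is uniform and independent of $a$;
- $(a,F)$ determines $z$;
- $F$ and any single $t_e$ determine all of $t$.

**Step 3: computing this description locally.** Let $V=\bigcup_{e\in W}e$. Since $W$ is connected, there is a spanning tree on $V$ each of whose edges lies within some latent of $W$. Since $W$ dominates, every latent has a child in $V$. Assign each $z_e$ and $t_e$ as an input to one such child.

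Apply Lemma 5 to $F$. Draw the keys independently and uniformly, and store each in a latent of $W$ containing its tree edge. Variables outside $V$ have one-element message sets.

Let $v_e$ collect the finite variables stored in $e$. In particular, $v_e=z_e$ for $e\notin W$. Each label $b_i=(a_i,w_i)$ is a function of $v_{\partial i}$.

Given $(z,t)$, the tuple $w$ is uniform on $\mathrm{Dec}^{-1}(F)$, whose size is always the number of key tuples. Since $F$ is uniform given $a$,

$$\Pr(b)=\pi(a)\prod_i|\mathcal M_i|^{-1}. \tag{6}$$

The labels $b$ determine $F$, and hence $z$. Given $b$ and any single $v_e$ with $e\in W$, we recover all of $t$. The bijection in Lemma 5 then recovers all keys, and hence all of $v$.

It follows that $\Pr(v\mid b)$ factorizes along $H$. First sample $v_o$ given $b$. Every other $e\in W$ has an $H$-parent in $W$, whose value together with $b$ determines $v_e$. For $e\notin W$, the labels alone determine $v_e$. On impossible conditioning values, define the factors arbitrarily.

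**Step 4: returning to continuous observations.** For coordinate $i$, split each interval $a_i$ into $|\mathcal M_i|$ subintervals of equal Gaussian mass, indexed by $w_i$. Let $b(x)$ list the subintervals containing the coordinates of $x$. Let $\lambda_{i,b_i}$ be the Gaussian density conditioned on subinterval $b_i$, with quantile function $\gamma_{i,b_i}$.

Store an independent uniform $\omega_i\in(0,1)$ in a latent of $\partial i$, and set

$$g_i'=\gamma_{i,b_i}(\omega_i),\qquad \sigma_i'=\tau.$$

By (6), $g'(u)$ has density exactly $\rho_\pi$. Write $\varphi_\tau$ for the $N(0,\tau^2)$ density.

Given $x$, the encoder draws $v$ from $\Pr(v\mid b(x))$. Independently, it draws each $\omega_i$ with density proportional to $\varphi_\tau(x_i-\gamma_{i,b_i(x)}(\omega_i))$, and all spare variables from their priors. This encoder factorizes along $H$. On its support,

$$\frac{p_{\theta'}(x,u)}{q(u\mid x)}=\Pr(b(x))\prod_i(\lambda_{i,b_i(x)}*\varphi_\tau)(x_i). \tag{7}$$

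As $\tau\to0$, the right side tends to $\rho_\pi(x)$ away from subinterval boundaries, and hence $P$-almost everywhere.

Suppose that $\tau\le1$ is less than half the length of every subinterval. Then an interval of length $\tau$ on one side of $x_i$ lies within its subinterval. Each convolution in (7) is therefore at least $\varphi(|x_i|+1)/3$. Fatou's lemma gives

$$\liminf_{\tau\to0}\mathcal B(\theta',q)\ge\mathbb E_P\log\rho_\pi.$$

The law of $g'(u)+\tau\epsilon$ also tends to $\rho_\pi$ in total variation. By (5), small $\tau$ gives the required ELBO and brings the laws of the two total noise vectors within $\eta$.

With or without an intervention, $x$ is a function of the total noise vector that is determined by $f$ and the intervention. Since $f$ is unchanged, the total variation bound carries over. ∎

### B.3 Realization by Neural Networks

Fix $\tau$ above. The ELBO is finite, so $g'$ is square-integrable under $pq$, as well as under the prior. Approximate it in both $L^2$ norms by functions of $v$ and finitely many digits of the $\omega_i$, respecting the graph. Replace the encoder densities of the $\omega_i$ by their histograms on this grid. This preserves the new reconstruction term and cannot increase the KL term.

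Each latent now matters only through a uniform finite code, which we may read from equal-mass intervals of $u_e$. Each $q_e$ is then $\varphi$ times a step function with uniformly bounded heights. As an expectation under $P\otimes\varphi$, the ELBO has an integrand that is continuous in $g'$ and these heights, and is dominated by $C(1+|x|^2)$. Approximate $g'$ in probability by uniformly bounded ReLU networks, and the interval probabilities by softmax networks. Dominated convergence shows that the loss can be made arbitrarily small.

## C Proofs of Lemmas 2 and 3 and Theorem 1

### C.1 Proof of Lemma 2

Suppress $n$. For every $I\subseteq E$,

$$\mathbb E_M\left|\frac{Q(x,u_I)}{M(x,u_I)}-1\right|\le2\,\mathrm{TV}(Q,M)\to0.$$

All these ratios therefore tend to one in probability.

Put $I_e=E\setminus\mathrm{de}_H(e)$. Both $I_e$ and $I_e\cup\{e\}$ are closed under taking $H$-ancestors. Thus $q_e=Q(x,u_{I_e\cup\{e\}})/Q(x,u_{I_e})$. Since $p(x)=Q(x,u)/\prod_eq_e$, we obtain

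$$\log p(x)=\log M(x,u)-\sum_e\log M(u_e\mid x,u_{I_e})+o_{\mathbb P}(1).$$

The first term equals $c_n-\frac12|\epsilon|^2+\sum_e\log\varphi(u_e)$.

Given $(x,u_{I_e})$, the density of the remaining latents is proportional to their prior times $\prod_i\varphi_{\sigma_i}(x_i-g_i(u_{\partial i}))$. Each $\partial i$ is a clique of $\Gamma$, so this density factorizes over the components of $\mathrm{de}_H(e)$. The factor for $C_e$ involves only $i\in V_e$. Hence $M(u_e\mid x,u_{I_e})$ is a function of $(x_{V_e},u_{N_e})$. Finally, $x_{V_e}$ is itself a function of $(u_{N_e},\epsilon_{V_e})$. ∎

We record a consequence. Let $u'$ be an independent copy of $u$. For $I\subseteq E$, generate $x^I$ by replacing $u_I$ with $u'_I$ and keeping $\epsilon$ fixed. Each of these configurations has law $M_n$. If a nonempty $A\subseteq E$ is contained in no $N_e$, then

$$\Delta_A:=\sum_{I\subseteq A}(-1)^{|I|}\log p(x^I)\longrightarrow0\quad\text{in probability}. \tag{8}$$

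Indeed, each explicit term in (2) omits a latent of $A$, and so cancels in the sum.

### C.2 Proof of Lemma 3

Let $A$ be a nonempty subset of a district $S$. We construct a realizable law $P_A$.

Each $e\in A$ supplies a fair bit $z_e$. Each $e\in S$ independently supplies a uniform binary vector of even weight supported on $e$. Let $w$ be the sum of these vectors modulo two. Because $S$ is connected, $w$ is uniform on the even-weight vectors indexed by its children.

Whenever variable $i$ sees some $z_e=0$, it adds a private fair bit to $w_i$. The resulting $w$ is uniform on even-weight vectors if all $z_e=1$, and on all vectors otherwise.

Variable $i$ outputs the integer with binary digits $((z_e)_{e\in A\cap\partial i},w_i)$, plus a private uniform variable on $[0,1)$. All remaining variables are independent standard Gaussians.

Under $P_A$, each $z_e$ can be read from any one of the coordinates $x_i$ with $i\in e$. On the support,

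$$\log p_A(x)=(\log2)\prod_{e\in A}z_e+\xi(x), \tag{9}$$

where $\xi$ depends on no child of a latent in $A$.

**Lemma 6.** Fit $P_A$ using any graph whose latents include $A$, and any inference network for which no $N_e$ contains $A$. Then $d(P_A)>0$.

*Proof.* Otherwise there is a sequence as in Lemma 2. Fix $e\in A$, and let $Z$ be the bit $z_e$ as read from one child. For $i\in e$, let $\Pi_i$ denote conditional expectation under $M_n$ given $(u_{\partial i},\epsilon_i)$.

The readings of all children agree with probability tending to one. Therefore $\|Z-\Pi_iZ\|_2\to0$ for each $i\in e$. By independence, the product of the $\Pi_i$ is conditional expectation given the sources common to all these children. The only such source is $u_e$, because $|e|\ge2$ and no other latent contains $e$. Thus

$$\|Z-\mathbb E[Z\mid u_e]\|_2\le\sum_{i\in e}\|Z-\Pi_iZ\|_2\to0.$$

Rounding gives a bit $\zeta_{n,e}(u_e)$ that equals $Z$ with probability tending to one. It is asymptotically fair. By (9), with probability tending to one,

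$$\Delta_A=(\log2)\prod_{e\in A}\big(\zeta_{n,e}(u_e)-\zeta_{n,e}(u'_e)\big).$$

Hence $|\Delta_A|=\log2$ with probability tending to $2^{-|A|}$, contradicting (8). ∎

If $S$ has no hub, Lemma 6 applies with $A=S$. By Lemma 4 and continuity of $d$, there is a model $P$ with bounded smooth $g$ and $d(P)>0$. Its log-likelihood is $-h(P)$, so (4) proves Lemma 3. ∎

### C.3 Proof of Theorem 1

Lemmas 1 and 3 prove the statement for the ELBO. The importance-weighted bound is

$$\mathcal B_k=\mathbb E\log\frac1k\sum_{j=1}^k\frac{p_\theta(x,u^j)}{q(u^j\mid x)},$$

where $x\sim P$ and the $u^j$ are independent draws from $q(\cdot\mid x)$. Jensen's inequality gives $\mathcal B\le\mathcal B_k\le\mathcal L$, which proves sufficiency.

For necessity, take $f=0$ and the law $P$ just constructed. Suppose that $\mathcal B_k\to-h(P)$ along some sequence. Put

$$Y_j=\frac{p_\theta(x,u^j)}{p(x)q(u^j\mid x)},$$

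and let $\bar Y$ be their average. We have $\mathbb E\bar Y\le1$ and $\mathbb E\log\bar Y\to0$. The nonnegative variable $\bar Y-1-\log\bar Y$ thus has mean tending to zero, so $\bar Y\to1$ in probability.

The same holds after replacing $u^1$ by a fresh draw $u^0$, so $Y_0-Y_1\to0$. By exchangeability, all pairwise differences tend to zero, and hence $Y_1\to1$. Then

$$\mathrm{TV}\big(pq,p_\theta(x,u)\big)=\mathbb E(1-Y_1)_+\to0,$$

contradicting $d(P)>0$. ∎

## D Proofs of Propositions 1–3

Throughout this appendix $H$ is empty. Thus $V_e=e$, and $N_e$ consists of the latents meeting $e$.

### D.1 Proof of Proposition 1

By (4) and continuity of $d$, it suffices to show that models with $d(P)>0$ are dense. Let $i$ and $j$ be at distance at least four.

**A necessary equation.** Suppose that $d(P)=0$ and $\mathbb E_P|\log p|<\infty$. We claim that, for all bounded Borel $\chi_1,\chi_2$,

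$$\mathcal C(P):=\mathbb E_P\big[\log p(x)\,(\chi_1(x_i)-\mathbb E_P\chi_1)(\chi_2(x_j)-\mathbb E_P\chi_2)\big]=0. \tag{10}$$

A term $\psi_{n,e}$ involves the block $(u_{\partial i},\epsilon_i)$ only if $e$ contains $i$ or a neighbour of $i$. No term therefore involves both this block and $(u_{\partial j},\epsilon_j)$. By (2), the alternating sum of $\log p$ over the four ways of resampling these blocks tends to zero in probability.

Clip $\log p$ at levels $\pm R_n$, where $R_n\to\infty$ and $R_n\mathrm{TV}(Q_n,M_n)\to0$. The clipped variables are uniformly integrable under $M_n$, so their alternating sum tends to zero in $L^1$.

Multiply this sum by the two test functions, centred under $M_n$ and evaluated at the original configuration. Each resampled configuration is independent of at least one original block, so its term has expectation zero. The remaining term converges to $\mathcal C(P)$. This proves (10).

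**Density.** Fix a model $P^0$. Take $A=\{e,e'\}$ with $i\in e$ and $j\in e'$, and let $\chi_1,\chi_2$ read $z_e,z_{e'}$. Run the generators of $P^0$ and $P_A$ on independent parts of the latents. Let each variable independently report its second output with probability $t$. The resulting law is realizable, with density

$$p_t=\sum_{I\subseteq[D]}t^{|I|}(1-t)^{D-|I|}p^I.$$

Each $p^I$ is bounded and has a finite second moment. For $s\ge0$ in a bounded range,

$$s|\log s|\le Cs(1+|x|^2)+2\exp(-|x|^2/2).$$

Hence $\mathcal C(p_t)$ is finite and continuous on $[0,1]$.

For complex $t$ sufficiently close to $t_0\in(0,1)$, comparing coefficients gives $|p_t/p_{t_0}-1|\le1/2$ uniformly in $x$. Thus $\mathcal C(p_t)$ is analytic on $(0,1)$. By (9), $\mathcal C(p_1)=(\log2)/16$. It is therefore nonzero for some arbitrarily small values of $t$.

For these values, (10) gives $d(p_t)>0$, while $\mathrm{TV}(p_t,P^0)\le Dt$. Lemma 4 supplies arbitrarily close models that also have $d>0$. ∎

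### D.2 Proof of Proposition 2

Let $\Lambda$ be the $5\times6$ unsigned incidence matrix, with edges in the stated order. Its kernel is spanned by $\nu=(1,-1,-1,1,1,-1)^\top$. Thus $P_*=N(0,\Lambda\Lambda^\top)$ is nonsingular and realizable.

Suppose that $d(P_*)=0$, and take a sequence as in Lemma 2. Clip each $x_i$ at levels $\pm R_n$, where $R_n\to\infty$ and $R_n^4\mathrm{TV}(Q_n,M_n)\to0$. The moments of the clipped vector $\tilde x$, up to order four, converge to those of $P_*$. Define

$$z_{i,e}=\mathbb E[\tilde x_i\mid u_e]-\mathbb E\tilde x_i,\qquad r_i=\tilde x_i-\mathbb E\tilde x_i-\sum_{e\in\partial i}z_{i,e}.$$

For fixed $i$, these variables are orthogonal. For $e=\{i,j\}$, conditional independence given $u_e$ implies $\mathrm{Cov}(\tilde x_i,\tilde x_j)=\mathbb E[z_{i,e}z_{j,e}]$. Therefore

$$\sum_i\mathbb Er_i^2+\sum_{e=\{i,j\}}\mathbb E(z_{i,e}-z_{j,e})^2=\sum_i\mathrm{Var}\,\tilde x_i-2\sum_{e=\{i,j\}}\mathrm{Cov}(\tilde x_i,\tilde x_j)\to12-12=0.$$

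Let $z_e$ be either of its two versions. It depends only on $u_e$, its variance tends to one, and its fourth moment is bounded. We have $x=\Lambda z+o_{\mathbb P}(1)$. Since $\Lambda^\top(\Lambda\Lambda^\top)^{-1}\Lambda$ is the orthogonal projection onto $\nu^\perp$,

$$\log p_*(x)=\text{const}-\tfrac12|z|^2+\tfrac1{12}(\nu^\top z)^2+o_{\mathbb P}(1).$$

No edge meets both $12$ and $45$, so (8) applies to $A=\{12,45\}$. But

$$\Delta_A=-\tfrac16(z_{12}-z'_{12})(z_{45}-z'_{45})+o_{\mathbb P}(1).$$

The product has second moment tending to four and a bounded fourth moment. It cannot tend to zero in probability. Hence $d(P_*)>0$.

By Cholesky factorization, $P_*=p_{\theta'}$ for a DAG model without latents. Lemma 4 gives models $P_n$ on the true graph with $\mathrm{KL}(P_n\|p_{\theta'})\to0$ and $d(P_n)\to d(P_*)$. For large $n$, (4) shows that $\mathcal L(\theta')$ strictly exceeds the supremum of the ELBO on the true graph. ∎

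### D.3 Proof of Proposition 3

Construct $P_A$ on the stated tree, with $A=\{14,25,36\}$. Compute $d$ using the complete bidirected graph on six variables. This covers every candidate ADMG, since unused latents can be encoded by their priors. No pair meets all three members of $A$. Lemma 6 therefore gives $d_0:=d(P_A)>0$.

**A competitor with a directed edge.** Let $G'$ have the directed edge $3\to6$ and bidirected edges $12,23,14,25,26$. It is bow-free, and $12$ is a hub.

Let $f_6(x_3)=2z_{36}$, with the bit read from $x_3$. Under $P_A$, the residual $x_6-f_6(x_3)$ equals $w_6$ plus uniform noise. The full residual law is realizable on $G'$. Indeed, variable 3 can draw $z_{36}$ privately and add its fair bit when required, and the connected bidirected graph supplies the even-weight vector.

The residual density is piecewise constant on finitely many unit cubes. Its Gaussian smoothings converge almost everywhere and, for small noise, are uniformly bounded below on those cubes. By Fatou's lemma, some model $\theta'$ on $G'$ satisfies

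$$\mathrm{KL}(P_A\|p_{\theta'})<d_0^2/4.$$

**Nearly constant mechanisms.** For $T(x)=x-f(x)+b$, preservation of volume gives

$$\mathrm{TV}(TP_A,P_A)=\mathbb E_{P_A}\big(1-p_A(Tx)/p_A(x)\big)_+.$$

This is at most the probability that $x$ and $Tx$ lie in different unit cubes. There is thus $c_1>0$, independent of $f$ and $b$, such that

$$\mathbb E_{P_A}\min\{1,|f-b|\}<2c_1\quad\Longrightarrow\quad\mathrm{TV}(TP_A,P_A)<d_0/4.$$

**Comparison.** By Lemma 4, choose a model $P$ on the true tree, with bounded smooth $g$, such that

$$\mathrm{TV}(P,P_A)<\min\{c_1,d_0/4\},\qquad \mathrm{KL}(P\|p_{\theta'})<d_0^2/4.$$

Lemma 1 applied to $G'$ shows that the supremum of the ELBO exceeds $-h(P)-d_0^2/4$.

If a solution has $\mathbb E_P\min\{1,|f-b|\}<c_1$ for some $b$, then $\mathrm{TV}(TP,P_A)<d_0/2$, and so $d(TP)>d_0/2$. After absorbing $b$ into $g$, inequality (4) bounds its ELBO by $-h(P)-d_0^2/2$. Taking $c=\min\{c_1,d_0^2/4\}$ completes the proof. ∎
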